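# A Weyl law for Gaussian kernels on functional data, and asymptotic independence of normalized cross-covariance tests across bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert–Schmidt norm of the normalized cross-covariance operator does not depend on the kernels that define it. We ask whether the independence test built on this norm is likewise insensitive to the bandwidth of a Gaussian kernel. For bounded random vectors with a continuous density it is, asymptotically. For functional variables we prove the opposite: under the null hypothesis, the statistics computed from one sample with two different bandwidths are asymptotically independent. We find the scale on which they decorrelate and the Gaussian limit on that scale. The proof rests on an exact Weyl law for the Gaussian kernel on a Hilbert space, valid for curves with dependent, non-Gaussian scores.

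## 1. Introduction

A kernel test of independence requires a choice of kernels, which for functional data usually means choosing the bandwidth of a Gaussian kernel on $L^2([0,1])$. The normalized cross-covariance operator (NOCCO) seems to make this choice unimportant. Fukumizu et al. [10] showed that, for characteristic kernels, its squared Hilbert–Schmidt norm is the mean square contingency, in which no kernel appears. Manfoumbi Djonguet and Nkiet [14] standardized the estimator of this norm by the spectral sums $d_1,d_2$ of Harchaoui et al. [12], and obtained a test for functional variables with a normal null limit. Their theorem concerns one fixed pair of kernels, and assumes that the kernel covariance eigenvalues have summable square roots. A related test, based on spectral truncation, was recently proposed in [1].

To compare bandwidths one needs the exact growth of $d_1$ and $d_2$. For Gaussian data the spectrum of the Gaussian kernel is explicit [17]. This has given dimension-free polynomial rates [9] and a summability criterion on Hilbert spaces [16]. Karkada et al. [13] proposed that the spectrum can be predicted from the covariance of the data. They justified this for Gaussian data and observed it empirically on images. We know of no asymptotic equivalent of the spectrum for curves with dependent, non-Gaussian scores, and of no joint limit theorem for NOCCO statistics with different bandwidths.

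This paper gives both. We first prove a Weyl law under a Poincaré inequality for the scores. It has the form of Oppenheim's formula for the number of unordered factorizations of the integers up to a given bound [15]. The bandwidth leaves the polynomial exponent unchanged but enters an unbounded subpolynomial factor. We then deduce the joint null limit of the statistics of [14] over all bandwidths. Section 2 fixes the notation, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5.

## 2. Preliminary notions

Let $X$ and $Y$ take values in separable Hilbert spaces, equipped with the kernels
$$K_\omega(x,x')=e^{-\omega^2\|x-x'\|^2},\qquad L_\nu(y,y')=e^{-\nu^2\|y-y'\|^2}.$$
We call $\omega,\nu>0$ the bandwidths. Let $\Sigma_X,\Sigma_Y$ be the covariance operators of $K_\omega(X,\cdot)$ and $L_\nu(Y,\cdot)$ in the corresponding reproducing kernel Hilbert spaces. Let $\widehat\Sigma_X,\widehat\Sigma_Y,\widehat\Sigma_{XY}$ be the empirical covariance and cross-covariance operators of an i.i.d. sample of size $n$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and put
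$$f(x)=\frac{x}{1+x},\qquad d_r(\Sigma,\gamma)=\|f(\Sigma/\gamma)\|_r\quad(r=1,2).$$
For a regularization sequence $\gamma_n$, the statistic of [14] is
$$\widehat T_n(\omega,\nu)=\frac{n\widehat N_n-\widehat D_{1,n}}{\sqrt2\,\widehat D_{2,n}},$$
where
$$\widehat N_n=\big\|(\widehat\Sigma_X+\gamma_n)^{-1/2}\widehat\Sigma_{XY}(\widehat\Sigma_Y+\gamma_n)^{-1/2}\big\|_2^2,\qquad \widehat D_{r,n}=d_r(\widehat\Sigma_X,\gamma_n)\,d_r(\widehat\Sigma_Y,\gamma_n).$$

For positive trace-class operators $S,S'$ and a vector $\varphi$, the resolvent identity and the Sherman–Morrison formula give
$$\|f(S)-f(S')\|_r\le\|S-S'\|_r,\qquad \|f(S+\varphi\otimes\varphi)-f(S)\|_1\le f(\|\varphi\|^2).\tag{1}$$
The last difference is a positive operator.

Let $S_\omega$ be the integral operator of $K_\omega$ on $L^2(\mathbb P_X)$, and let $\Pi$ be the projection onto centered functions. Then $\Sigma_X$ and $\Pi S_\omega\Pi$ have the same nonzero eigenvalues. Put $B_X(\omega,\gamma)=f(\Pi S_\omega\Pi/\gamma)$, and define $B_Y$ likewise. Since $S_\omega-\Pi S_\omega\Pi$ has rank at most 2,
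$$d_r(\Sigma_X,\gamma)=\|B_X(\omega,\gamma)\|_r,\qquad \|B_X(\omega,\gamma)-f(S_\omega/\gamma)\|_1\le2.\tag{2}$$

We also use Karamata's theorem for Stieltjes transforms [4, Theorem 1.7.4]. Let $(\lambda_p)$ be nonnegative and summable, and let $h$ vary regularly at $0$ with index $-\theta\in(-1,0)$. Then, as $\gamma\to0$,
$$\sum_pf(\lambda_p/\gamma)\sim h(\gamma)\iff\#\{p:\lambda_p>\gamma\}\sim\frac{\sin\pi\theta}{\pi\theta}\,h(\gamma).\tag{3}$$

## 3. NOCCO and the choice of bandwidth

### 3.1. The centering and scaling constants

Let $\mathbb P^0$ be the law of $x_0+\sum_{k\ge1}\sigma_k^{1/2}\xi_ke_k$, where $(e_k)$ is orthonormal and $\sigma_k>0$. Write $\mathbb E^0$ for the corresponding expectation. Our assumptions are as follows.

$(\mathscr B_1)$: $\sigma_k=(a/k)^{1/\theta}\big(1+O(k^{-\delta})\big)$ for some $a,\delta>0$ and $0<\theta<1$.

$(\mathscr B_2)$: under $\mathbb P^0$ the scores $\xi_k$ are centered, uncorrelated and of unit variance. There is $\psi<\infty$ such that, for every $d$ and every locally Lipschitz $F$ on $\mathbb R^d$,
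$$\operatorname{Var}^0F(\xi_1,\dots,\xi_d)\le\psi\,\mathbb E^0\|\nabla F(\xi_1,\dots,\xi_d)\|^2.$$

$(\mathscr B_3)$: $\mathbb P_X$ has a density $g\in L^2(\mathbb P^0)$ with respect to $\mathbb P^0$.

With $\kappa=a\theta(2\omega^2)^\theta$, define
$$\Lambda_X(\omega,\gamma)=\sqrt{\kappa\log(1/\gamma)},\qquad h_\omega(\gamma)=\frac{\gamma^{-\theta}\,e^{2\Lambda_X(\omega,\gamma)}}{(\log(1/\gamma))^{3/4}}.$$

**Theorem 1.** *Assume $(\mathscr B_1)$ to $(\mathscr B_3)$, fix $\omega>0$, and let $\lambda_p$ be the eigenvalues of $\Sigma_X$. There is a constant $A\in(0,\infty)$ such that, as $\gamma\to0$,*
$$\#\{p:\lambda_p>\gamma\}\sim A\,h_\omega(\gamma),$$
$$d_1(\Sigma_X,\gamma)\sim\frac{\pi\theta}{\sin\pi\theta}\,A\,h_\omega(\gamma),\qquad d_2(\Sigma_X,\gamma)^2\sim(1-\theta)\,d_1(\Sigma_X,\gamma).$$

The distribution of the scores, their dependence and the density $g$ can therefore affect only the constant $A$. The summability assumption $\sum_p\lambda_p^{1/2}<\infty$ of [14] holds exactly when $\theta<1/2$. We will not need it.

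### 3.2. Joint asymptotic distribution of the test statistics

We keep the condition of [14] on the regularization.

$(\mathscr B_4)$: $\gamma_n\to0$ and $n\gamma_n^6\to\infty$.

For $s,t,u\in\mathbb R$, put
$$\mathbb T_n^{\omega,\nu}(s,t)=\widehat T_n\big(\omega e^{s/\Lambda_X(\omega,\gamma_n)},\ \nu e^{t/\Lambda_Y(\nu,\gamma_n)}\big),\qquad \rho_\theta(u)=\frac{\sinh((1-\theta)u)}{(1-\theta)\sinh u},$$
with $\rho_\theta(0)=1$.

**Theorem 2.** *Let $X$ and $Y$ be independent and satisfy $(\mathscr B_1)$ to $(\mathscr B_3)$, with exponents $\theta_X$ and $\theta_Y$. Assume $(\mathscr B_4)$. Then the finite-dimensional distributions of $\mathbb T_n^{\omega,\nu}(s,t)$, indexed by $(\omega,\nu,s,t)$, converge to those of a centered Gaussian family with covariance*
$$\mathbf 1\{(\omega,\nu)=(\omega',\nu')\}\ \rho_{\theta_X}(s-s')\,\rho_{\theta_Y}(t-t').$$
*In particular, the statistics $\widehat T_n$ at finitely many distinct pairs of bandwidths converge to independent $\mathcal N(0,1)$ variables.*

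Suppose the level $\alpha$ test is run with $k$ distinct fixed pairs of bandwidths, however close. The probability of at least one false rejection then tends to $1-(1-\alpha)^k$, as if $k$ independent samples had been used. Letting $k\to\infty$ shows that, under the null hypothesis, the supremum of $\widehat T_n$ over any nonempty open set of bandwidths tends to $+\infty$ in probability.

**Remark 1.** The proof explains the scale. The features whose weight is comparable to $\gamma$ are Gaussian-weighted monomials in the scores, and most have degree close to $\Lambda_X$. Multiplying $\omega$ by $e^{s/\Lambda_X}$ therefore has the same effect as dividing $\gamma$ by $e^{2s}$; see (11). Since $\Lambda_X$ grows very slowly, we make no claim about moderate sample sizes.

### 3.3. Comparison with multivariate data

**Theorem 3.** *Let $X$ and $Y$ be independent bounded random vectors in Euclidean spaces. Suppose that each law dominates a positive multiple of Lebesgue measure on some cube. Under $(\mathscr B_4)$, for all fixed bandwidths,*
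$$\widehat T_n(\omega,\nu)-\widehat T_n(\omega',\nu')\to0\quad\text{in probability}.$$

## 4. Examples

**Model 1: Gaussian processes.** Here $(\mathscr B_2)$ holds with $\psi=1$. For Brownian motion on $[0,1]$,
$$\theta=\tfrac12,\qquad\kappa=\frac{\omega}{\sqrt2\,\pi},\qquad\rho_\theta(u)=\frac1{\cosh(u/2)}.$$
Brownian motion thus falls outside the assumptions of [14], but Theorem 2 shows that the test remains valid. Fractional Brownian motion with Hurst index $H$ satisfies $(\mathscr B_1)$ with $\theta=1/(2H+1)$ [8].

**Model 2: diffusions.** Let $dX_t=b(t,X_t)\,dt+dW_t$ with $X_0=0$ and $b$ bounded and measurable. Girsanov's theorem gives $(\mathscr B_3)$ with $\mathbb P^0$ the Wiener measure, so the formulas for Brownian motion apply. They also apply after conditioning on any event of positive probability.

**Model 3: log-concave curves.** The Kannan–Lovász–Simonovits conjecture, proved in the recent preprints [2, 6], states that all isotropic log-concave laws on $\mathbb R^d$ satisfy a Poincaré inequality with one universal constant. Hence every log-concave $X$ whose covariance eigenvalues satisfy $(\mathscr B_1)$ is covered. Our proofs do not use this result.

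**Model 4: a random amplitude.** Let $X=\zeta W$, where $\zeta$ is independent of the Brownian motion $W$, takes two values $0<\zeta_1<\zeta_2$, and has $\mathbb E\zeta^2=1$. Then $X$ and $W$ have the same covariance. However, $\Sigma_X\ge\mathbb P(\zeta=\zeta_2)\,\Sigma_{\zeta_2W}$ and $\zeta_2>1$, so Theorem 1 gives $d_1(\Sigma_X,\gamma)/d_1(\Sigma_W,\gamma)\to\infty$. The Poincaré inequality therefore cannot simply be dropped.

## 5. Proofs

### 5.1. Preliminary lemmas

Fix $\omega_0>0$ and let $\omega$ range over $\Omega=[\omega_0/2,2\omega_0]$. We take $\gamma\le1/e$ and write $h=h_\omega(\gamma)$ and $\Lambda=\Lambda_X(\omega,\gamma)$. After decreasing $\delta$, we may assume
$$\delta\le1/50,\qquad 1/2-\delta>\theta/(1+\theta).$$
Put $v_k=2\omega^2\sigma_k$, so that $v_k^\theta=\frac{\kappa}{\theta k}(1+O(k^{-\delta}))$.

Multi-indices $m=(m_k)_{k\ge1}$ are finitely supported, and $|m|$, $m!$, $v^m$ have their usual meanings. We regard the scores as functions of $x$. Expanding $\exp(2\omega^2\langle x-x_0,x'-x_0\rangle)$ gives
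$$S_\omega=\sum_m\varphi_m\otimes\varphi_m,\qquad\varphi_m=\exp\Big(-\tfrac12\sum_kv_k\xi_k^2\Big)\frac{v^{m/2}\xi^m}{\sqrt{m!}}\in L^2(\mathbb P_X).$$

Let $\mathcal M_q$ be the set of multi-indices that vanish on $\{1,\dots,q\}$. To *split $m$ at $q$* is to write $m=m^-+m^+$, with $m^-$ supported in $\{1,\dots,q\}$ and $m^+\in\mathcal M_q$. Define
$$|m|_\delta=\sum_km_kk^{-\delta},\qquad\chi_q(m)=\sum_{k>q}\big(m_kk^{-\delta}+\mathbf 1\{m_k\ge2\}\big),$$
$$\mathcal L_R=\{m:|m|_\delta\le R,\ m_k\le1\text{ for }k>R\},\qquad I_R=\{m\in\mathcal L_R:R^{-1}\le v^m/\gamma\le R\}.$$
For fixed $R$ and $q$, the part $m^-$ of $m\in\mathcal L_R$ takes finitely many values.

Let $\mathcal W$ be the set of nonnegative sequences $w$ with $|\sum_{k\le N}(w_k-1)|\le2N^{1-\delta}$ for all $N$. It contains $w\equiv1$. Its elements satisfy
$$w_k\le5k^{1-\delta},\qquad\sum_{k>q}w_kk^{-1-\eta}\le C_\eta q^{-\eta}\quad(\eta>0).\tag{4}$$
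Choose $q_0\ge2$ so that $w_kv_k^{\theta(1-\delta/4)}\le1/2$ for all $k>q_0$, $w\in\mathcal W$ and $\omega\in\Omega$. From now on $q,R\ge q_0$ are integers. Put
$$\Phi_{q,w}(\gamma)=\sum_{m\in\mathcal M_q}w^mf(v^m/\gamma).$$
Part (i) of the first lemma is a weighted form of Oppenheim's estimate, proved by the classical saddle-point method.

**Lemma 1.** *The following hold uniformly in $w\in\mathcal W$ and $\omega\in\Omega$.*

*(i) For fixed $q$, $\Phi_{q,w}(\gamma)=(b+o(1))h$ as $\gamma\to0$, where $b=b(q,w,\omega)$ satisfies $|\log b|\le C_q$.*

*(ii) $\Phi_{q,w}(\gamma/p)\le Cp^\theta h$ for all $q$ and all $0<p\le1$.*

*(iii) $\sum_{m\in\mathcal M_{q_0}}\chi_q(m)\,w^mf(v^m/\gamma)\le Cq^{-\delta}h$.*

*(iv) $\lim_{R\to\infty}\limsup_{\gamma\to0}\sup_{w,\omega}h^{-1}\sum_{m\in\mathcal M_{q_0}\setminus I_R}w^mf(v^m/\gamma)=0$.*

*Proof.* (i) For $\Re z>\theta$, let
$$Z(z)=\sum_{m\in\mathcal M_q}w^m(v^m)^z=\prod_{k>q}(1-w_kv_k^z)^{-1}.$$
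In the strip $\theta(1-\delta/4)\le\Re z\le1$, (4) gives
$$\sum_{k>q}|w_kv_k^z|^2\le C,\qquad\sum_{k>q}w_k\big|v_k^z-(\kappa/\theta k)^{z/\theta}\big|\le C|z|.$$
By partial summation, $\sum_kw_kk^{-z/\theta}-\theta/(z-\theta)$ extends holomorphically to this strip and is $O(|z|)$ there. Hence
$$Z(z)=\exp\Big(\frac{\kappa}{z-\theta}+\Theta(z)\Big),\qquad|\Theta(z)|\le C_q|z|,$$
with $\Theta$ holomorphic in the strip. By Cauchy's estimate, $\Theta$ is uniformly Lipschitz near $\theta$.

We apply the Mellin formula $f(x)=\frac1{2\pi i}\int x^z\frac{\pi}{\sin\pi z}\,dz$ on the line $z=\theta+(\kappa/\Lambda)(1+iy)$. It gives
$$\Phi_{q,w}(\gamma)=\frac{\kappa\,\gamma^{-\theta}e^{2\Lambda}}{2\Lambda}\int_{\mathbb R}\exp\Big(-\frac{\Lambda y^2}{1+iy}+\Theta(z)\Big)\frac{dy}{\sin\pi z}.$$
Substituting $y=x/\sqrt\Lambda$ shows that the integral over $|y|\le1$ is
$$(1+o(1))\sqrt{\pi/\Lambda}\;e^{\Theta(\theta)}/\sin\pi\theta.$$
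Where $|y|>1$ and $|\Im z|\le\sqrt\Lambda$, the integrand is at most $\exp(-\Lambda/2+C_q\sqrt\Lambda)$ in modulus. Where $|\Im z|>\sqrt\Lambda$, it is $O(e^{-\pi|\Im z|})$, because $|Z(z)|\le Z(\Re z)$. Both regions are negligible, which proves (i).

(ii) It suffices to take $q=q_0$. Put $\mathcal E(\ell)=\ell^{-3/4}e^{2\sqrt{\kappa\ell}}$. Part (i) and the bound $\Phi_{q_0,w}(x)\le Z(1)/x$ give
$$x^\theta\Phi_{q_0,w}(x)\le C\,\mathcal E\big(\max(1,\log(1/x))\big)\quad\text{for all }x>0.$$
Moreover $\mathcal E(\ell')\le C\mathcal E(\ell)$ for $1\le\ell'\le\ell$.

(iii) The terms of $\Phi_{q_0,w}(\gamma)$ with $m_k\ge j$ sum to $w_k^j\Phi_{q_0,w}(\gamma/v_k^j)\le C(w_kv_k^\theta)^jh$. So the sum in (iii) is at most
$$Ch\sum_{k>q}\big(k^{-\delta}w_kv_k^\theta+(w_kv_k^\theta)^2\big),$$
and (4) applies.

(iv) If $m\in\mathcal M_{q_0}\setminus\mathcal L_R$, then $\chi_{q_0}(m)>R$ or $\chi_R(m)\ge1$. By (iii), these indices contribute at most $C(R^{-1}+R^{-\delta})h$. For $x\notin[1/R,R]$ we have $f(x)\le2f(x/R)+2R^{-1}f(Rx)$. By (i), the remaining indices contribute at most $C(R^{-\theta}+R^{\theta-1}+o(1))h$. ∎

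Splitting at $q_0$ and using (ii) with $w\equiv1$ gives, uniformly in $\omega\in\Omega$,
$$\#I_R\le\#\{m\in\mathcal L_R:v^m\ge\gamma/R\}\le C_Rh.\tag{5}$$

Next we show that the features outside $I_R$ are negligible. The idea is to apply Lemma 1 to each curve separately, with $w_k=\xi_k^2$ for large $k$.

**Lemma 2.** *The quantity*
$$\varepsilon(R)=\limsup_{\gamma\to0}\,\sup_{\omega\in\Omega}\,h^{-1}\sum_{m\notin I_R}f(\|\varphi_m\|^2/\gamma)$$
*is finite and tends to $0$ as $R\to\infty$.*

*Proof.* Let $Q$ be the least $q\ge q_0$ such that $|\sum_{k\le N}(\xi_k^2-1)|\le N^{1-\delta}$ for all $N\ge q$. The Poincaré inequality implies
$$\mathbb P^0(|F-\mathbb E^0F|>t)\le Ce^{-ct}$$
for 1-Lipschitz $F$, with constants depending only on $\psi$ [7]. Apply this to $F=(\sum_{k\le N}\xi_k^2)^{1/2}$, whose mean is within $\sqrt\psi$ of $\sqrt N$. By Borel–Cantelli, $Q<\infty$ almost surely. By $(\mathscr B_3)$ and Cauchy–Schwarz,
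$$\mathbb P_X(Q=q)\le C\exp(-cq^{1/2-\delta}).$$
On $\{Q=q\}$ we have $\sum_{k\le q}\xi_k^2\le2q$, and the sequence $w=(1,\dots,1,\xi_{q+1}^2,\xi_{q+2}^2,\dots)$ belongs to $\mathcal W$.

Put $r=q^{\theta/(1+\theta)}$ and $\tau_k=(1+(k/r)^{1/\theta})^{-1}$. Split $m$ at $q$. For $k\le q$ use the inequality $e^{-x}x^j/j!\le\tau_k^je^{x(1/\tau_k-1)}$ with $x=v_k\xi_k^2$. Since $qr^{-1/\theta}=r$, we obtain
$$\varphi_m^2\le e^{Cr}\tau^{m^-}v^{m^+}w^{m^+}\quad\text{on }\{Q=q\}.$$
Let $p_{q,m^-}=\mathbb P_X(Q=q)\,e^{Cr}\tau^{m^-}$, which does not depend on $\omega$. The factor $(1-\tau_k^\theta)^{-1}$ is at most $2q/\theta$ for $k\le2r$, and at most $e^{2r/k}$ for $k>2r$. By the choice of $\delta$, it follows that
$$\sum_q\sum_{m^-}p_{q,m^-}^\theta\le C\sum_q\exp\big(-c\theta q^{1/2-\delta}+Cr\log q\big)<\infty.\tag{6}$$

The function $f$ is subadditive and satisfies $f(xy)\le(1+y)f(x)$. Let $\mathbb E_q$ denote expectation under $\mathbb P_X$ given $Q=q$. Then
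$$\sum_{m\notin I_R}f\Big(\frac{\|\varphi_m\|^2}{\gamma}\Big)\le\sum_{q,\,m^-}\mathbb E_q\sum_{\substack{m^+\in\mathcal M_q\\m^-+m^+\notin I_R}}(1+w^{m^+})\,f\Big(\frac{p_{q,m^-}v^{m^+}}{\gamma}\Big).$$
The numbers $p_{q,m^-}$ are bounded, so Lemma 1(ii) bounds the inner sum by $Cp_{q,m^-}^\theta h$. By (6), it is enough to treat one fixed pair $(q,m^-)$. Given $R'$, every $m^+\in\mathcal M_q\cap I_{R'}$ satisfies $m^-+m^+\in I_R$ once $R$ is large, uniformly in $\gamma$ and $\omega$. Lemma 1(iv) completes the proof. ∎

To control the inner products of the remaining features we use Hermite polynomials, defined by $e^{\langle t,x\rangle-\|t\|^2/2}=\sum_\alpha H_\alpha(x)t^\alpha/\alpha!$. Write $\langle\alpha\rangle=\prod_kk^{\alpha_k}$. The link between Appell polynomials, cumulants and the Poincaré constant is central in [2, 6]. We need only its elementary direction, which is (7) below.

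**Lemma 3.** *Let $F\in L^2(\mathbb P^0)$ and $\mu_\alpha=\mathbb E^0[FH_\alpha(\xi)]$. For every $r\ge0$,*
$$\sum_{|\alpha|=r}\mu_\alpha^2\langle\alpha\rangle^{-2/5}\le C(4\psi)^r(r!)^2\,\mathbb E^0F^2.$$

*Proof.* We work with the first $d$ scores and obtain a bound independent of $d$. Tensor norms are Hilbert–Schmidt norms. Let $M(t)=\mathbb E^0e^{\langle t,\xi\rangle}$, which is finite near $0$. Define the symmetric Appell tensors by
$$e^{\langle t,x\rangle}/M(t)=\sum_r\langle A_r(x),t^{\otimes r}\rangle.$$
For $r\ge1$ and symmetric $P$, the polynomial $\langle A_r,P\rangle$ is centered, and its $i$th partial derivative is $\langle A_{r-1},P(i,\cdot)\rangle$. Iterating $(\mathscr B_2)$, and then using duality, gives
$$\mathbb E^0\langle A_r(\xi),P\rangle^2\le\psi^r\|P\|^2,\qquad\|\mathbb E^0[FA_r(\xi)]\|^2\le\psi^r\,\mathbb E^0F^2.\tag{7}$$

Write $\log M(t)=\|t\|^2/2+\sum_{r\ge3}\langle\Gamma_r,t^{\otimes r}\rangle$ with $\Gamma_r$ symmetric. Differentiating in $t_i$ gives $r\Gamma_r(i,\cdot)=\mathbb E^0[\xi_iA_{r-1}(\xi)]$. Hence $\|\Gamma_r(i,\cdot)\|^2\le\psi^{r-1}/r^2$.

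Let $D=\operatorname{diag}(k^{-1/5})$. We group the entries of $\Gamma_r$ according to their smallest index $i$ and its position. For $r\ge3$ this gives
$$\|D^{\otimes r}\Gamma_r\|^2\le r\sum_ii^{-6/5}\|\Gamma_r(i,\cdot)\|^2\le C\psi^{r-1}.$$

Give a power series $\sum_r\langle P_r,t^{\otimes r}\rangle$ with symmetric coefficients the norm $\sum_r(4\psi)^{-r/2}\|P_r\|$. This norm is submultiplicative, because symmetrization is a contraction. Now
$$\sum_\alpha\frac{\mu_\alpha(Dt)^\alpha}{\alpha!}=\exp\Big(\sum_{r\ge3}\langle\Gamma_r,(Dt)^{\otimes r}\rangle\Big)\sum_r\big\langle\mathbb E^0[FA_r(\xi)],(Dt)^{\otimes r}\big\rangle.$$
The right side has norm at most $C(\mathbb E^0F^2)^{1/2}$. The tensor of degree $r$ on the left has squared norm $\sum_{|\alpha|=r}\mu_\alpha^2\langle\alpha\rangle^{-2/5}/(\alpha!\,r!)$. Since $\alpha!\le r!$, the lemma follows. ∎

The next lemma says that, on average over $I_R$, the high-frequency scores behave as if they were independent.

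**Lemma 4.** *Fix $\omega$, $R$ and $F\in L^2(\mathbb P^0)$. Split multi-indices at $q\ge R$, and put*
$$\Delta_{ml}=\mathbb E^0[F\xi^{m+l}]-\mathbf 1\{m^+=l^+\}\,\mathbb E^0[F\xi^{m^-+l^-}].$$
*There are finite numbers $\eta_q\to0$, independent of $\gamma$, such that $\sum_{m,l\in I_R}\Delta_{ml}^2\le\eta_qh$. In particular,*
$$\sum_{m,l\in I_R}\big(\mathbb E^0[F\xi^{m+l}]\big)^2=O(h).\tag{8}$$

*Proof.* Constants may depend on $R$, but not on $q$ or $\gamma$. For $m,l\in I_R$, expand
$$\xi^{m+l}=\sum_{\alpha+2j=m+l}c_{\alpha,j}H_\alpha(\xi),\qquad c_{\alpha,j}=\frac{(m+l)!}{2^{|j|}\,j!\,\alpha!}.$$
For $k>R$ the exponent $m_k+l_k$ is at most 2, and $x^2=H_2(x)+1$. Thus $c_{\alpha,j}\le C$. The terms with $\alpha^+=0$ sum exactly to $\mathbf 1\{m^+=l^+\}\xi^{m^-+l^-}$.

Every $\alpha$ in the expansion has $|\alpha|_\delta\le2R$. The sum of $\langle\alpha\rangle^{-\delta}$ over these $\alpha$ is at most $C\prod_{k>R:\,m_k=1}(1+k^{-2\delta})\le C$. By Cauchy–Schwarz,
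$$\Delta_{ml}^2\le C\sum_{\alpha+2j=m+l,\ \alpha^+\ne0}\mu_\alpha^2\langle\alpha\rangle^\delta.$$

We count the pairs $(m,l)$ in which a given $\alpha$ occurs. Let $\alpha',j'$ be the restrictions of $\alpha,j$ to $k>R$. A pair is determined by three pieces of data:

- its coordinates $k\le R$, for which there are at most $C$ choices;
- for each $k>R$ with $\alpha_k=1$, which of $m_k,l_k$ equals 1, for which there are at most $2^{|\alpha|}$ choices in all;
- the multi-index $j'$.

Since $v^{m+l}\ge\gamma^2/R^2$, we have $v^{\alpha'/2}v^{j'}\ge\gamma/C$. By Lemma 1(ii) with $p=v^{\alpha'/2}$, there are at most $Cv^{\theta\alpha'/2}h$ such $j'$. The number of pairs is therefore at most $C^{1+|\alpha|}\langle\alpha\rangle^{-1/2}h$.

If $|\alpha|=r\ge1$ and $|\alpha|_\delta\le2R$, the arithmetic–geometric mean inequality gives
$$\langle\alpha\rangle^{-\delta}\le(2R/r)^r\le(2R)^r/r!.\tag{9}$$
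In particular $C^{|\alpha|}\le C'\langle\alpha\rangle^\delta$, and so
$$\sum_{m,l\in I_R}\Delta_{ml}^2\le Ch\sum_{|\alpha|_\delta\le2R,\ \alpha^+\ne0}\mu_\alpha^2\langle\alpha\rangle^{2\delta-1/2}.$$
We have $2\delta-1/2\le-2/5-3\delta$. By (9) and Lemma 3, the series without the restriction $\alpha^+\ne0$ is at most
$$C\,\mathbb E^0F^2\sum_r\frac{(4\psi)^r(2R)^{3r}}{r!}<\infty.$$
The restricted series therefore tends to 0 as $q\to\infty$.

For (8), take $q=R$. The subtracted matrix then has bounded entries and boundedly many nonzero entries in each row, so (5) applies. ∎

The last lemma reduces the joint law of the statistics to angles between operators. Its first step is Lemma 1 of [14]. Write $\cos(B,B')=\operatorname{Tr}(BB')/(\|B\|_2\|B'\|_2)$.

**Lemma 5.** *Let $X$ and $Y$ be any independent Hilbert-valued variables, and assume $(\mathscr B_4)$. Take finitely many deterministic sequences $(\omega_n^i,\nu_n^i)$, and put $B_X^i=B_X(\omega_n^i,\gamma_n)$ and $B_Y^i=B_Y(\nu_n^i,\gamma_n)$. Suppose that their Hilbert–Schmidt norms tend to infinity and that*
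$$\cos(B_X^i,B_X^j)\cos(B_Y^i,B_Y^j)\to c_{ij}.$$
*Then $(\widehat T_n(\omega_n^i,\nu_n^i))_i$ converges in distribution to $\mathcal N(0,(c_{ij}))$.*

*Proof.* Consider one of the sequences and write $\gamma=\gamma_n$. Let $\bar K_x=K(x,\cdot)-\mathbb EK(X,\cdot)$. The integral kernel of $B_X$ is
$$r_X(x,x')=\langle\bar K_x,(\Sigma_X+\gamma)^{-1}\bar K_{x'}\rangle,\qquad|r_X|\le4/\gamma.$$
Define $r_Y$ likewise, and let $D_{r,n}$ be the population version of $\widehat D_{r,n}$.

The kernels are bounded by 1. So, uniformly in the bandwidths, $\|\widehat\Sigma_{XY}\|_2$, $\|\widehat\Sigma_X-\Sigma_X\|_2$ and $\operatorname{Tr}(\widehat\Sigma_X-\Sigma_X)$ are $O_P(n^{-1/2})$, and similarly for $Y$. In $n\widehat N_n$, replacing the empirical resolvents by the population ones costs $O_P(\gamma^{-3}n^{-1/2})$. Replacing the empirical means in $\widehat\Sigma_{XY}$ by the true means costs $O_P(\gamma^{-2}n^{-1/2})$. Hence
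$$n\widehat N_n=\frac1n\sum_{k,l}r_X(X_k,X_l)\,r_Y(Y_k,Y_l)+o_P(1).$$
The diagonal part has mean $D_{1,n}$ and variance $O(\gamma^{-4}/n)$.

The identity $f(x)=x-xf(x)$ and (1) give
$$|d_1(\widehat\Sigma_X,\gamma)-d_1(\Sigma_X,\gamma)|\le\gamma^{-1}|\operatorname{Tr}(\widehat\Sigma_X-\Sigma_X)|+2\gamma^{-2}\|\widehat\Sigma_X-\Sigma_X\|_2.$$
Since $d_1\le1/\gamma$, we get $\widehat D_{1,n}-D_{1,n}=o_P(1)$. Also $\widehat D_{2,n}/D_{2,n}\to1$ in probability, by (1). Therefore
$$\widehat T_n=\frac{\sqrt2}{n}\sum_{k<l}U\big((X_k,Y_k),(X_l,Y_l)\big)+o_P(1),\qquad U=\frac{r_Xr_Y}{D_{2,n}}.$$

Let $V=\sum_it_iU^i$ be a linear combination of these kernels. It is symmetric and degenerate, and $\mathbb EV^2\to\sum_{i,j}t_it_jc_{ij}$. Its integral operator has norm $o(1)$, and $|V|=O(\gamma^{-2})$.

Hall's theorem [11, Theorem 1] states that $\sum_{k<l}V$ is asymptotically normal with variance $n^2\mathbb EV^2/2$, provided that
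$$\frac{\operatorname{Tr}(V^4)+n^{-1}\mathbb EV^4}{(\mathbb EV^2)^2}\to0,$$
where the trace refers to the integral operator. The bounds above verify this condition when the limit of $\mathbb EV^2$ is positive. When that limit is zero, $n^{-1}\sum_{k<l}V\to0$ in $L^2$. The Cramér–Wold device concludes. ∎

### 5.2. Proof of Theorem 1

Put $\mathcal D(\gamma)=\operatorname{Tr}f(S_\omega/\gamma)$. By (1), (5) and Lemma 2, $\mathcal D(\gamma)=O(h)$. We show that $\mathcal D/h$ converges by approximating $S_\omega$ with simpler operators, in the manner of Birman and Solomyak [5].

**Existence of the limit.** Fix $R$, split at $q\ge2R$, and let
$$J=\{m:\ m^-\in\mathcal L_R,\ m^+\in\mathcal L_R,\ R^{-1}\le v^m/\gamma\le R\}.$$
Then $I_R\subset J\subset I_{2R}$. Define two positive semidefinite matrices indexed by $J$:
$$G_{ml}=\langle\varphi_m,\varphi_l\rangle,\qquad G'_{ml}=\mathbf 1\{m^+=l^+\}\,v^{m^+}\langle\varphi_{m^-},\varphi_{l^-}\rangle.$$
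By (1) and Lemma 2,
$$0\le\mathcal D(\gamma)-\operatorname{Tr}f(G/\gamma)\le(\varepsilon(R)+o(1))h.$$
Apply Lemma 4 with $2R$ in place of $R$ and $F=g\exp(-\sum_kv_k\xi_k^2)$. We have $|G_{ml}-G'_{ml}|\le R\gamma|\Delta_{ml}|$. So (1) and (5) give
$$|\operatorname{Tr}f(G/\gamma)-\operatorname{Tr}f(G'/\gamma)|\le\gamma^{-1}(\#J)^{1/2}\|G-G'\|_2\le C_R\,\eta_q^{1/2}h.$$

The matrix $G'$ is block diagonal, with blocks indexed by $m^+$. Let $E(x)$ be the set of $m\in\mathcal L_R$ supported in $\{1,\dots,q\}$ with $R^{-1}\le xv^m\le R$. Then
$$\operatorname{Tr}f(G'/\gamma)=\sum_{j\in\mathcal M_q\cap\mathcal L_R}u(v^j/\gamma),\qquad u(x)=\operatorname{Tr}f\Big(x\sum_{m\in E(x)}\varphi_m\otimes\varphi_m\Big).$$
The function $u$ does not depend on $\gamma$. It is bounded, piecewise continuous and compactly supported in $(0,\infty)$, and $u(x)\le\#E(x)$. Extending the sum to all $j\in\mathcal M_q$ therefore adds at most
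$$\#\{m:\ m^-\in\mathcal L_R,\ \chi_q(m)\ge1,\ v^m\ge\gamma/R\}\le C_Rq^{-\delta}h.$$
Here we fixed the coordinates $k\le q_0$ and used Lemma 1(iii).

By Lemma 1(i) and (3), for every $x>0$ the ratio $\#\{j\in\mathcal M_q:v^j>x\gamma\}/h$ tends to a constant times $x^{-\theta}$. Hence $h^{-1}\sum_{j\in\mathcal M_q}u(v^j/\gamma)$ converges. We conclude that
$$\limsup_{\gamma\to0}\frac{\mathcal D}{h}-\liminf_{\gamma\to0}\frac{\mathcal D}{h}\le\varepsilon(R)+C_R(\eta_q^{1/2}+q^{-\delta}).$$
Letting $q\to\infty$ and then $R\to\infty$ shows that the limit exists.

**Positivity of the limit.** Choose $q$ with $\mathbb P_X(Q=q)>0$, where $Q$ is as in Lemma 2. By Lemma 1(i) and (iv), there are $R$ and $c>0$ such that, for small $\gamma$,
$$\sum_{m\in\mathcal M_q\cap I_R}\xi^{2m}f(v^m/\gamma)\ge ch\quad\text{on }\{Q=q\}.$$
Let $x_i$ be the eigenvalues of $\gamma^{-1}(\langle\varphi_m,\varphi_l\rangle)_{m,l\in I_R}$. On $I_R$ we have $m!\le C_R$, and $f(x)\le x$. Multiplying the last display by $F\mathbf 1\{Q=q\}$ and integrating under $\mathbb P^0$ therefore gives $\sum_ix_i\ge c'h$.

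By (8) and (5), $\sum_ix_i(1+x_i)=O(h)$. Cauchy–Schwarz now yields
$$\mathcal D(\gamma)\ge\sum_if(x_i)\ge\frac{(\sum_ix_i)^2}{\sum_ix_i(1+x_i)}\ge c''h.$$
The assertions about $d_1$ and the counting function follow from (2) and (3).

**The constant $d_2$.** For distinct $c,c'>0$,
$$f(cx)f(c'x)=\frac{cf(c'x)-c'f(cx)}{c-c'}.$$
Since $h$ varies regularly with index $-\theta$, this gives
$$\frac{\operatorname{Tr}[f(cS_\omega/\gamma)\,f(c'S_\omega/\gamma)]}{\mathcal D(\gamma)}\longrightarrow\frac{c\,c'^{\,\theta}-c'c^\theta}{c-c'}.\tag{10}$$
The left side is monotone in $c'$, so for $c'=c$ its limit is $(1-\theta)c^\theta$. Taking $c=1$ and using (2) finishes the proof. ∎

### 5.3. Proof of Theorem 2

Fix $\omega=\omega_0$ and put $\omega_s=\omega e^{s/\Lambda}$. From the definition of $h$, we have $h_{\omega_s}(\gamma)/h\to e^{2\theta s}$. We first prove that, for fixed $s$,
$$\big\|f(S_{\omega_s}/\gamma)-f(e^{2s}S_\omega/\gamma)\big\|_1=o(h).\tag{11}$$
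Primes will denote objects built with $\omega_s$.

**Concentration of the degree.** Fix $R$ and $0<\eta<1$, and let $\mathcal C=\{m:\big||m|/\Lambda-1\big|\le\eta\}$. Replacing $\omega$ by $\omega_t$ multiplies $v^m$ by $e^{2t|m|/\Lambda}$. Suppose that $m\in I_R$ and $t(|m|/\Lambda-1)\ge|t|\eta$. Its weight at bandwidth $\omega_t$ is then at least $e^{2t+2|t|\eta}\gamma/R$. By (5), the number of such $m$ is at most
$$C_R\,h_{\omega_t}(e^{2t+2|t|\eta}\gamma)=C_R\big(e^{-2\theta|t|\eta}+o(1)\big)h.$$
Letting $t\to\pm\infty$ gives $\#(I_R\setminus\mathcal C)=o(h)$. The same argument with $\omega_{s+t}$ gives $\#(I_R'\setminus\mathcal C)=o(h)$.

**Comparison of the features.** Let $J=(I_R\cup I_R')\cap\mathcal C$. Then $J\subset I_{R_1}$ for some $R_1$ depending only on $R$ and $s$. By (1) and Lemma 2, restricting both feature expansions to $J$ changes the left side of (11) by at most $C_s(\varepsilon(R)+o(1))h$.

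We have $\sup_{x\ge0}|e^{-\omega_s^2x}-e^{-\omega^2x}|\to0$. Hence, uniformly in $m\in J$,
$$|\varphi_m'-e^s\varphi_m|\le C_s(\eta+o(1))\,v^{m/2}|\xi^m|,\qquad|\varphi_m'|+|\varphi_m|\le C_s\,v^{m/2}|\xi^m|.$$
By (8) with $F=g$, together with (5), $\sum_{m\in J}\mathbb E^0[g\xi^{2m}]\le C_{R,s}h$. It follows that
$$\gamma^{-1}\Big\|\sum_{m\in J}\big(\varphi_m'\otimes\varphi_m'-e^{2s}\varphi_m\otimes\varphi_m\big)\Big\|_1\le C_{R,s}(\eta+o(1))h.$$
Apply (1), and let $\gamma\to0$, $\eta\to0$ and $R\to\infty$ in that order. This proves (11).

**The limiting covariance.** The operators $B_X$ and $f(cS_\omega/\gamma)$ have operator norm at most 1. So (2), (11) and (10), with $c=e^{2s}$ and $c'=e^{2s'}$, give
$$\cos\big(B_X(\omega_s,\gamma),B_X(\omega_{s'},\gamma)\big)\to\frac{c\,c'^{\,\theta}-c'c^\theta}{(1-\theta)(c-c')(cc')^{\theta/2}}=\rho_\theta(s-s').$$
They also show that $\|B_X(\omega_s,\gamma)\|_1$ and $\|B_X(\omega_s,\gamma)\|_2^2$ are both of exact order $h_\omega(\gamma)$.

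Now let $\tilde\omega>\omega$ be fixed, and put $\tilde\omega_{s'}=\tilde\omega e^{s'/\Lambda_X(\tilde\omega,\gamma)}$. The trace of the product of the two operators is at most the trace of the first. Therefore
$$0\le\cos\big(B_X(\omega_s,\gamma),B_X(\tilde\omega_{s'},\gamma)\big)\le C\Big(\frac{h_\omega(\gamma)}{h_{\tilde\omega}(\gamma)}\Big)^{1/2}=Ce^{\Lambda_X(\omega,\gamma)-\Lambda_X(\tilde\omega,\gamma)}\to0.$$
The same statements hold for $Y$, and Lemma 5 gives the theorem. ∎

### 5.4. Proof of Theorem 3

We use polynomial approximation, a standard tool for smooth kernels in finite dimension (compare [3]). Let $X\in\mathbb R^d$, and let $P_N$ be the projection in $L^2(\mathbb P_X)$ onto polynomials of degree less than $N$. Its rank is equivalent to $N^d/d!$.

The $N$th derivative of $x\mapsto K_\omega(x,\cdot)$ in a unit direction has squared norm $\omega^{2N}(2N)!/N!$. Since $X$ is bounded, Taylor's formula gives
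$$\operatorname{Tr}[(I-P_N)S_\omega]\le C^N/N!.$$

On the other hand, the Gram matrix of the features $e^{-\omega^2\|x\|^2}(2\omega^2)^{|m|/2}x^m/\sqrt{m!}$ with $|m|<N$ has least eigenvalue at least $c^N/N!$. Indeed $m!\le N!$, and the coefficient vector of a polynomial of degree less than $N$ has norm at most $C^N$ times its $L^2$ norm on the cube. The latter bound follows by expanding in Legendre polynomials.

Take $N_\pm=\lfloor(1\pm\eta)\log(1/\gamma)/\log\log(1/\gamma)\rfloor$ and $B=f(S_\omega/\gamma)$. The two estimates imply
$$\operatorname{Tr}[(I-P_{N_+})B]\to0,\qquad\operatorname{Tr}B\ge(1-o(1))\operatorname{Tr}P_{N_-}.$$
Since $B^2\le B$,
$$\|B-P_{N_+}\|_2^2\le\operatorname{Tr}P_{N_+}-\operatorname{Tr}B+2\operatorname{Tr}[(I-P_{N_+})B]\le(C\eta+o(1))\|P_{N_+}\|_2^2.$$
The projection does not depend on $\omega$, and $\eta$ is arbitrary. By (2), $\|B_X(\omega,\gamma)\|_2\to\infty$ and $\cos(B_X(\omega,\gamma),B_X(\omega',\gamma))\to1$. The same holds for $Y$. By Lemma 5, the difference of the two statistics converges in distribution to 0. ∎
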